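\documentclass[9pt,technote]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\begin{document}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Necessary and Sufficient Conditions on Page Selection for Distributed Randomized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The distributed randomized PageRank algorithm (DRPA) of Ishii and Tempo is strongly consistent when the updating pages are independent and identically distributed (iid) and uniform. This note determines how far independence can be relaxed when one page updates at a time and all pages are selected equally often. For stationary selection, the worst bias over all webs with $n$ pages tends to zero as $n$ grows if and only if the rescaled update times of any fixed number of pages converge to independent Poisson processes. For a growing web driven by deterministic clocks of equal rates, DRPA is consistent on every web if and only if the selection sequences are normal in the sense of Borel. For first-order Markov selection and large $n$, the worst bias is found up to factors depending only on the damping parameter, and it vanishes only in the iid case. In contrast, for every $n>2$ there is a Markov chain of order 45 which is not iid and under which DRPA is consistent on every web with $n$ pages.
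\end{abstract}

\section{Introduction}

PageRank orders the pages of a web by the long-run behavior of a random surfer \cite{BrinPage}. We begin by fixing the model. A {\em web} is a directed graph on the pages $1,\cdots,n$, $n>2$, in which no page links to itself and page $j$ has $n_j\geq1$ outgoing links. Its link matrix $A=[a_{ij}]$ has $a_{ij}=1/n_j$ if $j$ links to $i$, and $a_{ij}=0$ otherwise. For a fixed $\alpha\in(0,1)$, the PageRank value is the unique solution of
\begin{align}
x^*=(1-\alpha)Ax^*+\alpha u,\label{pr}
\end{align}
where $u$ is the uniform probability vector. The same equation defines $x^*$ for any column stochastic matrix $A$, which we call a {\em weighted web}.

In the DRPA of Ishii and Tempo \cite{IT}, a randomly selected page exchanges values with its neighbors, and $x^*$ is estimated by a time average. For iid uniform selection, mean-square convergence is proved in \cite{IT}. Zhao, Chen, and Fang \cite{ZCF} proved almost sure convergence with a rate, and Ravazzi et al. \cite{RFTI} treated a wider class of iid affine dynamics. The first problem left open in \cite{ZCF} is to replace iid selection by dependent selection, such as a Markov chain. This matters for implementation, because token passing, sweeps through the pages, and local timers generally produce dependent selections.

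Other distributed PageRank algorithms are known to tolerate Markovian \cite{YTQ} or nonuniform \cite{SI} selection. Their states converge, whereas the state of DRPA keeps oscillating and is correct only on average. It is also known that Markovian data can bias linear stochastic approximation with a constant stepsize \cite{HCX}. These results do not say which selection rules are admissible for DRPA.

The objective of this note is to characterize those rules, among all that select the pages equally often. We prove the following, for each fixed $\alpha$.
\begin{itemize}
\item Stationary rules are asymptotically unbiased, uniformly over webs of growing size, exactly when they are locally Poisson (Theorem \ref{T1}). No Markov or mixing assumption is made.
\item If the pages of a growing web follow prescribed clocks, DRPA is consistent on all webs exactly when the selection sequences are normal (Theorem \ref{T2}). In this setting, this identifies the exceptional null set in the theorem of \cite{ZCF}.
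\item For Markov selection on large webs, the worst bias has the order of an explicit resolvent quantity (Theorem \ref{T3}). In particular, the theorem of \cite{ZCF} extends to no other first-order Markov chain on such webs.
\item For each fixed size, it does extend to a dependent chain of order 45 (Theorem \ref{T4}). Thus the conditions above cannot be replaced by independence at a fixed $n$.
\end{itemize}

The sufficiency in Theorem \ref{T1} is akin to the principle that Poisson arrivals see time averages \cite{Wolff}, for which a converse is known in Markovian systems \cite{GM}. Theorem \ref{T2} is akin to the description of normal sequences by finite automata \cite{SS}. The difficulty here is that webs are a very restricted class of tests. A web can observe the clock of one page only through the clocks of other pages, and these are equally unknown.

Section II describes DRPA and states the main results, which are proved in Section III. Section IV treats selection with longer memory, and Section V concludes.

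{\em Notations.} We write $\|\cdot\|$ for the $\ell_1$ norm, $e_i$ for the $i$th unit vector, $S$ for the $n\times n$ matrix of ones, and $1[\cdot]$ for an indicator. Absolute values and inequalities for vectors and matrices are entrywise, and $0^0=1$. By $\mathscr{N}$ we denote the space of locally finite integer-valued measures on $\mathbb{R}$, with the vague topology. A point process is a random element of $\mathscr{N}$. It is {\em simple} if all its atoms have mass one.

\section{DRPA with Dependent Page Selection}

Let $\theta(k)$ be the page selected at time $k$. Starting from a probability vector $x_0$, DRPA computes
\begin{align}
x_{k+1}=\lambda A_{\theta(k)}x_k+(1-\lambda)u,\quad
\overline{x}_k=\frac1k\sum_{l=0}^{k-1}x_l,\label{drpa}
\end{align}
where
\begin{align}
(A_i)_{jl}\triangleq
\begin{cases}
a_{jl},&\mathrm{if}~j=i~\mathrm{or}~l=i,\\
1-a_{il},&\mathrm{if}~j=l\neq i,\\
0,&\mathrm{otherwise},
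\end{cases}\label{Ai}
\end{align}
and
\begin{align}
\lambda\triangleq\frac{n}{n+\gamma},\qquad \gamma\triangleq\frac{2\alpha}{1-\alpha}.\label{lam}
\end{align}
Thus $1-\lambda=\frac{2\alpha}{n-\alpha(n-2)}$ is the parameter used in \cite{IT}, \cite{ZCF}, and $\alpha=\gamma/(\gamma+2)$. We keep the uniform marginals of those papers and drop independence.

\begin{itemize}
\item[A1)] $\{\theta(k)\}_{k\in\mathbb{Z}}$ is stationary, and $\mathbb{P}\{\theta(k)=i\}=1/n$ for all $i$.
\end{itemize}

The law $\mu$ of such a sequence is called a {\em selection law}. Let $K$ be independent of $\theta$, with $\mathbb{P}\{K=k\}=(1-\lambda)\lambda^k$ for $k\geq0$, and define
\begin{align}
x^\mu\triangleq E\big[A_{\theta(K)}\cdots A_{\theta(1)}\big]u.\label{xmu}
\end{align}
The next lemma is of a familiar type; compare \cite{Brandt}, \cite{RFTI}.

\begin{lemma}\label{L1}
Let $k_j\to\infty$. Suppose that the frequency of every finite word in $\theta(0),\cdots,\theta(k_j-1)$ tends to its probability under $\mu$. Then $\overline{x}_{k_j}\to x^\mu$ for every weighted web. In particular, $\overline{x}_k\to x^\mu$ a.s. under any ergodic selection law $\mu$.
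\end{lemma}

So the question is whether the limit is the right one. Define the worst biases
\begin{align*}
b(\mu)\triangleq\max_{\mathrm{webs}}\|x^\mu-x^*\|,\quad
\overline{b}(\mu)\triangleq\sup_{\mathrm{weighted~webs}}\|x^\mu-x^*\|.
\end{align*}
The {\em clock} of page $i$ is the point process of its update times, measured in units of $n$ steps:
\begin{align}
N_i(I)\triangleq\#\{k:\theta(k)=i,~k/n\in I\}.\label{clock}
\end{align}

\begin{definition}
Let $\mu_n$ be a selection law on $n$ pages, for infinitely many $n$. The sequence $\{\mu_n\}$ is {\em locally Poisson} if, for every $r$ and every choice of distinct pages $i_1,\cdots,i_r$ depending on $n$, the clocks $(N_{i_1},\cdots,N_{i_r})$ converge in distribution to independent Poisson processes of rate one.
\end{definition}

\begin{theorem}\label{T1}
Fix $\alpha\in(0,1)$, and let the laws $\mu_n$ satisfy A1). Then the following assertions are equivalent:
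\begin{itemize}
\item[i)] $b(\mu_n)\to0$;
\item[ii)] $\overline{b}(\mu_n)\to0$;
\item[iii)] $\{\mu_n\}$ is locally Poisson.
\end{itemize}
\end{theorem}

\begin{remark}
A usual assumption in asynchronous computation is that each page updates at least once in any $Cn$ consecutive steps. Cyclic order and reshuffling after each sweep, made stationary by a random shift, are examples. Such clocks have no long gaps, so Theorem \ref{T1} gives $\liminf_n b(\mu_n)>0$. For DRPA this assumption therefore rules out consistency on all large webs.
\end{remark}

The next result involves no probability. Give each page $i=1,2,\cdots$ an infinite, locally finite set of update times in $(0,\infty)$, these sets being disjoint. For a finite set $V$ of more than two pages, let $\theta^V$ list the pages of $V$ in the order of their updates. On a web with page set $V$, run (\ref{drpa}) with $n=|V|$ and $\theta=\theta^V$. We assume that the clocks have equal rates.

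\begin{itemize}
\item[A2)] For every $V$, each page of $V$ has limiting frequency $1/|V|$ in $\theta^V$.
\end{itemize}

Recall that $\theta^V$ is {\em normal} if, for all $\ell$, every word in $V^\ell$ has limiting frequency $|V|^{-\ell}$ in it. Let $\varepsilon_n$ be the maximum of $\limsup_k\|\overline{x}_k-x^*\|$ over the webs on $\{1,\cdots,n\}$.

\begin{theorem}\label{T2}
Fix $\alpha\in(0,1)$ and assume A2). Then the following assertions are equivalent:
\begin{itemize}
\item[i)] $\overline{x}_k\to x^*$ for every $V$ and every web on $V$;
\item[ii)] $\liminf_{n}\varepsilon_n=0$;
\item[iii)] every $\theta^V$ is normal.
\end{itemize}
\end{theorem}

Finally, let $\theta$ be an irreducible Markov chain on the pages, with uniform stationary distribution and $Q_{ij}=\mathbb{P}\{\theta(k+1)=j\,|\,\theta(k)=i\}$. Let $\mu$ be its stationary law. By Lemma \ref{L1}, $\overline{x}_k\to x^\mu$ a.s. from every initial page. Define
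\begin{align}
R\triangleq\sum_{k=1}^\infty\lambda^k\Big(Q^k-\frac Sn\Big),\qquad
\rho\triangleq\max_{i,j}|R_{ij}|.\label{R}
\end{align}

\begin{theorem}\label{T3}
There are positive constants $c$, $C$, $n_0$, depending only on $\alpha$, such that for every such chain:
\begin{itemize}
\item[i)] $b(\mu)\leq\overline{b}(\mu)\leq C\min\{1,\rho\}$;
\item[ii)] if $n\geq n_0$, then $b(\mu)\geq c\min\{1,\rho\}$, and $b(\mu)=0$ only if $Q=S/n$;
\item[iii)] for every $n>2$, $\overline{b}(\mu)=0$ if and only if $Q=S/n$.
\end{itemize}
\end{theorem}

\begin{remark}
From (\ref{R}) we have
\begin{align}
R-\lambda QR=\lambda(Q-S/n),\label{res}
\end{align}
so $\rho\geq\frac\lambda2\max_{i,j}|Q_{ij}-\frac1n|$. Suppose that selection is made by a token performing a simple random walk on an undirected $d$-regular graph, $d\leq n/2$, whose nontrivial eigenvalues have modulus at most $\sigma<1$. Then $\rho\geq\lambda/(4d)$. The Cauchy--Schwarz inequality gives $|(Q^k)_{ij}-\frac1n|\leq\sigma^{k-2}/d$ for $k\geq2$, so $\rho\leq2/(d(1-\sigma))$. For fixed $\sigma$ and large $n$ the worst bias is thus of order $1/d$. Fast mixing does not remove it.
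\end{remark}

\section{Convergence Analysis}

We first collect the facts on point processes that are used below. They can be found in Chapter 4 of \cite{Kallenberg} and Chapter 4 of \cite{LP}.

\begin{proposition}\label{P1}
\begin{itemize}
\item[i)] Point processes with uniformly bounded expected counts on each bounded interval form a tight family. Random probability measures on $\mathscr{N}$ form a tight family if their means do.
\item[ii)] Under convergence in $\mathscr{N}$, the atoms in a bounded interval converge, with multiplicities, provided the limit has no atom at its endpoints.
\item[iii)] Suppose that $\xi_1+\cdots+\xi_r$ is simple on $(0,\infty)$ and that
\begin{align}
E\big[\xi_{i_1}(dv_1)\cdots\xi_{i_q}(dv_q)\big]=dv_1\cdots dv_q\label{mom}
\end{align}
on $\{0<v_1<\cdots<v_q\}$, for all $q$ and all $i_1,\cdots,i_q$, repetitions allowed. Then the $\xi_i$ are independent rate one Poisson processes on $(0,\infty)$.
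\end{itemize}
\end{proposition}

{\em Proof of Lemma \ref{L1}:} Iterating (\ref{drpa}) gives
\begin{align*}
x_k={}&\lambda^kA_{\theta(k-1)}\cdots A_{\theta(0)}x_0\\
&+(1-\lambda)\sum_{m=0}^{k-1}\lambda^mA_{\theta(k-1)}\cdots A_{\theta(k-m)}u.
\end{align*}
The $m$th summand depends on a word of length $m$ and has norm $\lambda^m$. Average over $k<k_j$ and use dominated convergence in $m$. The last assertion follows from the ergodic theorem.
\hfill$\blacksquare$

We now read (\ref{xmu}) as the distribution, after $K$ steps, of a surfer with a uniform starting page. When page $i$ is selected, a surfer at $j$ moves to $l\neq j$ with probability $a_{lj}1[i\in\{j,l\}]$.

An {\em itinerary} is a sequence $J=(j_0,\cdots,j_m)$ of pages with $j_s\neq j_{s-1}$. Put $a(J)=\prod_{s=1}^m a_{j_sj_{s-1}}$ and $h_s=1-a_{j_sj_s}$. The probability of leaving $j_s$ when $i$ is selected is
\begin{align*}
c_s(i)=a_{ij_s}~~(i\neq j_s),\qquad c_s(j_s)=h_s,
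\end{align*}
so that $\sum_ic_s(i)=2h_s$. Given $\theta$ and $K$, a surfer starting at $j_0$ has itinerary $J$ with probability $a(J)H_J$, where
\begin{align}
H_J=\int\prod_{s=0}^m\prod_i(1-c_s(i))^{N_i(I_s)}
\prod_{s=1}^m(N_{j_{s-1}}+N_{j_s})(dt_s).\label{H}
\end{align}
The integral is over $0=t_0<t_1<\cdots<t_m\leq t_{m+1}=K/n$, with $I_s=(t_s,t_{s+1})$ for $s<m$ and $I_m=(t_m,t_{m+1}]$. Hence
\begin{align}
x^\mu=\frac1n\sum_Ja(J)\,E[H_J]\,e_{j_m}.\label{paths}
\end{align}
For iid selection $EA_{\theta(k)}=I+\frac2n(A-I)$, which gives $x^\mu=x^*$. In that case, summing geometric series over the holding times shows that $EH_J$ equals
\begin{align}
w_J\triangleq\gamma\,2^m\prod_{s=0}^m(\gamma+2h_s)^{-1}.\label{w}
\end{align}
On a web, $w_J=\alpha(1-\alpha)^m$. As $n\to\infty$, $K/n$ converges in distribution to an exponential variable $\tau$ of rate $\gamma$, always taken independent of the clocks.

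{\em Proof of Theorem \ref{T1}, iii)$\Rightarrow$ii):} Under iid selection, the surfer makes more than $M$ moves with probability at most $(1-\alpha)^{M+1}$. For each $m$, the numbers $a(J)/n$ have sum at most one. Comparing the two probability distributions on itineraries, we obtain
\begin{align*}
\tfrac12\|x^\mu-x^*\|\leq(1-\alpha)^{M+1}+\sum_{m=0}^M\max_{J}(w_J-EH_J)^+,
\end{align*}
where the maximum is over itineraries with $m$ moves. It therefore suffices to fix $m$, take any sequence of weighted webs and itineraries, and find a subsequence along which $\liminf(EH_J-w_J)\geq0$.

Relabel the pages so that those of $J$ come first, followed by the others in decreasing order of $\sum_sc_s(i)$. For $r>m$ we then have
\begin{align*}
c_s(i)\leq\eta_r\triangleq\frac{2(m+1)}{r-m}\qquad(i>r).
\end{align*}
Pass to a subsequence along which $J$ is constant and every $c_s(i)$ converges. Then $w_J$ has a limit $w$.

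We claim that the pages $i>r$ act almost deterministically. Fix $t,L>0$, and let $Z_t$ be Poisson with mean $t$. By iii), the variables $\min\{N_i(0,t],L\}$ have means tending to $E\min\{Z_t,L\}$ and covariances tending to zero, uniformly over distinct pages. By A1), $EN_i(0,t]\leq t$. Consequently
\begin{align}
\nonumber &E\Big|\sum_{i>r}c_s(i)\big(N_i(0,t]-t\big)\Big|\\
&\qquad\leq4E(Z_t-L)^++L\sqrt{2\eta_r}+o(1).\label{dust}
\end{align}
This is small for large $L$ and then large $r$. By monotonicity in $t$, the sum in (\ref{dust}) is then small in probability uniformly on any fixed interval $[0,T]$. Put $\sigma_s=\sum_{i>r}c_s(i)$, and recall that $1-c\geq e^{-c/(1-\eta_r)}$ for $0\leq c\leq\eta_r<1$. It follows that for any $\epsilon,T>0$ the event
\begin{align}
\prod_{s=0}^m\prod_{i>r}(1-c_s(i))^{N_i(I_s)}\geq(1-\epsilon)\prod_{s=0}^me^{-\sigma_s|I_s|}\label{good}
\end{align}
for all intervals $I_s\subset(0,T]$ has probability tending to one, as $n\to\infty$ and then $r\to\infty$.

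Let $H^{(r)}$ be obtained from (\ref{H}) by replacing the factors with $i>r$ by $\prod_se^{-\sigma_s|I_s|}$. It involves only $r$ clocks. By iii) and Proposition \ref{P1} ii), it converges in distribution to the same expression $\widetilde H^{(r)}$ formed from independent Poisson clocks, $\tau$, and the limiting coefficients. The independence of Poisson increments gives
\begin{align*}
E\widetilde H^{(r)}=\gamma2^m\int\prod_{s=0}^me^{-(\gamma+2h_s)|I_s|}\,dt_1\cdots dt_{m+1}=w,
\end{align*}
with the limiting values of $h_s$. Moreover $\widetilde H^{(r)}\leq Z^m$, where $Z$ counts the points of the first $m+1$ Poisson clocks in $(0,\tau]$. This bound is integrable and does not depend on $r$.

Given $\epsilon\in(0,1)$, choose $L'$ with $E(Z^m-L')^+\leq\epsilon$, and then $T$ with $\mathbb{P}\{\tau>T\}\leq\epsilon/L'$. Finally choose $r$ so that (\ref{good}) fails with probability at most $\epsilon/L'$ for large $n$. When (\ref{good}) holds and $K/n\leq T$, we have $H_J\geq(1-\epsilon)\min\{H^{(r)},L'\}$. Thus $\liminf EH_J\geq(1-\epsilon)(w-3\epsilon)$, and we let $\epsilon\to0$.
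\hfill$\blacksquare$

Since ii)$\Rightarrow$i) is trivial, it remains to prove necessity. We first show that the clock of a typical page misses each interval with the Poisson probability. This alone does not characterize the Poisson process \cite{Moran}. It does, however, make a path of typical pages into a delay line with a known law, and we use such paths to measure all correlations of any given clocks.

{\em Proof of Theorem \ref{T1}, i)$\Rightarrow$iii):} Write $b_n=b(\mu_n)$, and relabel the $r$ given pages as $1,\cdots,r$. By A1) their clocks are tight, so it suffices to identify every subsequential limit.

{\em Step 1: The limiting clocks.} Let $\Pi_n=\frac1n\sum_i\delta_{N_i}$ be the empirical distribution of all clocks. By Proposition \ref{P1} i), we may assume that $(N_1,\cdots,N_r,\Pi_n)$ converges in distribution to some $(\xi_1,\cdots,\xi_r,\Pi)$. The law of the limit is invariant under time shifts, so the $\xi_i$ have no fixed atoms. Define
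\begin{align*}
\Lambda(I)\triangleq\int\zeta(I)\,\Pi(d\zeta).
\end{align*}
Exactly one page is selected at each step, so $\int\zeta(I)\Pi_n(d\zeta)\leq|I|+1/n$ for every interval $I$. Lower semicontinuity on open intervals shows that a.s.
\begin{align}
\Lambda(I)\leq|I|\quad\mbox{for all intervals}~I.\label{Lam}
\end{align}

Sample any fixed number of further distinct pages uniformly and independently of $\theta$. Their clocks converge, jointly with the above, to processes which are iid with law $\Pi$ given $(\xi_1,\cdots,\xi_r,\Pi)$. We call {\em marked} the pages $1,\cdots,r$ together with the first two sampled pages, whose limiting clocks are denoted by $\xi_{r+1},\xi_{r+2}$. Put $\mathscr{H}=\sigma(\Pi,\xi_1,\cdots,\xi_{r+2})$.

{\em Step 2: Test webs.} A {\em comb} consists of a spine $j_0\to j_1\to\cdots\to j_m$ of distinct unmarked pages. Each spine page may also link to marked pages and to private leaves, and must have at least one outgoing link. Fix the shape of a comb. Set aside two unmarked pages which link to each other. Among the remaining unmarked pages, place as many disjoint copies of the spine and leaves as possible, uniformly at random. Let every page still without a link point to one of the two pages set aside. The result is a web containing at least $\kappa n$ copies for large $n$, where $\kappa>0$ depends only on the shape.

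In each copy, the itineraries of positive weight ending at $j_m$ are the final segments of the spine $J$. If $m\geq1$, form a second web in which every $j_0$ links only to a page set aside. This deletes the term $J$ from coordinate $j_m$ of (\ref{paths}) and leaves the other terms unchanged. Subtracting the two webs, or using only the first if $m=0$, we get
\begin{align*}
\frac1n\sum_{\mathrm{copies}}a(J)\,\big|EH_J-\alpha(1-\alpha)^m\big|\leq2b_n.
\end{align*}
Hence the expectation of $H_J$ for one randomly placed copy tends to $\alpha(1-\alpha)^m$.

Let $\widetilde H$ be the expression (\ref{H}) for the spine, formed from $\tau$ and the limiting clocks. Here the spine clocks $\zeta_0,\cdots,\zeta_m$ and the leaf clocks are iid with law $\Pi$ given $\mathscr{H}$. We claim that
\begin{align}
E\widetilde H=\alpha(1-\alpha)^m.\label{comb}
\end{align}
Since $0\leq H_J\leq1/a(J)$, it is enough that (\ref{H}) be a.s. continuous at the limit. No limiting clock has an atom at $0$ or $\tau$, which settles the case $m=0$. For $m\geq1$, it suffices in addition that each spine clock be simple and share no atom with another clock. Indeed, the order of each spine atom relative to all other atoms is then locally constant. Common atoms are excluded by (\ref{Lam}) and conditional independence. Simplicity is proved in Step 3, which uses (\ref{comb}) only for $m=0$.

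{\em Step 3: The clock of a typical page.} Let $\phi(t)=\Pi\{\zeta:\zeta(0,t]=0\}$. Applying (\ref{comb}) to one spine page with one leaf gives
\begin{align}
E\phi(\tau)^2=\alpha.\label{sq1}
\end{align}

Next choose integers $\ell_n\geq1$ with $\ell_n/n\to0$ and $nb_n/\ell_n\to0$. Let $U$ be a uniformly random set of $\ell_n$ pages. Let each page of $U$ link to all pages outside $U$, and arrange the latter in a directed cycle. For $j\in U$ we have $nx_j^*=\alpha$ and
\begin{align*}
nx_j^{\mu_n}=E\Big[1[N_j(0,K/n]=0]\Big(1-\frac1{n-\ell_n}\Big)^{K-K_U}\Big],
\end{align*}
where $K_U$ counts the selections from $U$ among the first $K$. The average of these numbers over $j\in U$ is within $nb_n/\ell_n$ of $\alpha$. Also $EK_U=\ell_n/\gamma=o(n)$. Averaging over $U$ and passing to the limit, we obtain
\begin{align}
E\big[\phi(\tau)e^{-\tau}\big]=\alpha.\label{sq2}
\end{align}
Since $Ee^{-2\tau}=\alpha$, (\ref{sq1}) and (\ref{sq2}) give
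\begin{align*}
E\big(\phi(\tau)-e^{-\tau}\big)^2=0.
\end{align*}
By monotonicity and shift invariance, it follows that a.s.
\begin{align}
\Pi\{\zeta:\zeta(s,t]=0\}=e^{-(t-s)}\quad\mbox{for all}~s<t.\label{void}
\end{align}

Fix $\Pi$ satisfying (\ref{Lam}) and (\ref{void}), and write $E_\Pi$ for expectation over $\zeta$ with law $\Pi$. For an interval $I$ of length $h$,
\begin{align*}
h-h^2/2\leq E_\Pi1[\zeta(I)\geq1]\leq E_\Pi\zeta(I)\leq h.
\end{align*}
Summing over fine partitions shows that $\Lambda$ is Lebesgue measure and that $\zeta$ is simple. This completes the proof of (\ref{comb}).

Furthermore, with $\chi=1[\zeta(s,t)=0]$ and $s<t$, we have $E_\Pi\chi=e^{-(t-s)}$ and
\begin{align}
\nonumber E_\Pi[\chi\,\zeta(dt)]&=e^{-(t-s)}dt\quad(s~\mbox{fixed}),\\
\nonumber E_\Pi[\chi\,\zeta(ds)]&=e^{-(t-s)}ds\quad(t~\mbox{fixed}),\\
E_\Pi[\chi\,\zeta(ds)\zeta(dt)]&=e^{-(t-s)}ds\,dt.\label{gaps}
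\end{align}
The first two lines are the laws of the first point after $s$ and of the last point before $t$. The left side of the third is the mean measure of pairs of consecutive points. By (\ref{void}), for $s'<t'$ it gives mass $e^{-(t'-s')}$ to the set $\{s\leq s',\,t>t'\}$. The right side does the same, and these sets determine the measure.

{\em Step 4: Correlations at distinct times.} We prove (\ref{mom}) for all marked pages by induction on $q$, the case $q=0$ being empty. Fix marked pages $i_1,\cdots,i_q$ and positive integers $k=(k_1,\cdots,k_q)$. Put $s_p=k_1+\cdots+k_p$ and $m=s_q$.

On $\{0<t_1<\cdots<t_{m+1}\}$ define the random measure
\begin{align*}
\omega(dt)={}&\gamma e^{-\gamma t_{m+1}}\prod_{s=0}^m1[\zeta_s(I_s)=0]\\
&\times\prod_{s=1}^m(\zeta_{s-1}+\zeta_s)(dt_s)\,dt_{m+1}.
\end{align*}
Expand the second product into $2^m$ terms. In each of them, $\zeta_s$ appears through $1[\zeta_s(I_s)=0]$ and through none, one, or both of $\zeta_s(dt_s)$ and $\zeta_s(dt_{s+1})$. Integrating out the clocks one at a time by (\ref{void}) and (\ref{gaps}) gives
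\begin{align}
E[\omega(dt)\,|\,\mathscr{H}]=\gamma2^me^{-(\gamma+1)t_{m+1}}\,dt.\label{omega}
\end{align}

For an integer $d\geq2$ put $z=1-1/d$, and define
\begin{align*}
&\psi_d(I)=E_\Pi z^{\zeta(I)},\qquad g_d(x)=d(1-z^x),\\
&\overline g_d(I)=E_\Pi g_d(\zeta(I))=d(1-\psi_d(I)).
\end{align*}
As $d\to\infty$, $g_d(x)\uparrow x$ for integers $x\geq0$. Hence $\overline g_d(I)\uparrow|I|$ and $\psi_d(I)^d\to e^{-|I|}$.

Consider the combs in which every spine page has exactly $d$ links. For each $p$, one link of $j_{s_p}$ goes either to $i_p$ or to a leaf, and all other links off the spine go to leaves. There are $2^q$ such combs, and the right side of (\ref{comb}) is the same for all of them. Take their alternating sum and integrate out the leaves. This yields
\begin{align}
E\int W_d\prod_{p=1}^q\Big(g_d\big(\xi_{i_p}(I_{s_p})\big)-\overline g_d(I_{s_p})\Big)\,\omega(dt)=0,\label{alt}
\end{align}
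where
\begin{align*}
W_d=\prod_{s<m}z^{\zeta_{s+1}(I_s)}\prod_{s\leq m}\psi_d(I_s)^{d_s},\quad d_s\in\{d-1,d-2\}.
\end{align*}
Note that $0\leq W_d\leq1$ and $W_d\to e^{-t_{m+1}}$.

Expand the product in (\ref{alt}) into an alternating sum of $2^q$ nonnegative terms. The intervals $I_{s_p}$ are disjoint. By (\ref{omega}), the induction hypothesis, and dominated convergence, each term containing fewer than $q$ factors $g_d$ tends to
\begin{align}
\gamma2^m\int e^{-(\gamma+2)t_{m+1}}\prod_{p=1}^q|I_{s_p}|\,dt.\label{val}
\end{align}
By (\ref{alt}), the remaining term
\begin{align}
E\int W_d\prod_{p=1}^qg_d\big(\xi_{i_p}(I_{s_p})\big)\,\omega(dt)\label{top}
\end{align}
has the same limit.

Let $\nu$ be the measure on the left side of (\ref{mom}), written in the coordinates $y_p=v_p-v_{p-1}>0$, where $v_0=0$. In multi-index notation, put
\begin{align*}
\mathcal{M}_c(k)=\int y^ke^{-c\|y\|}\nu(dy),\quad
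\mathcal{M}^0_c(k)=\int y^ke^{-c\|y\|}dy,
\end{align*}
both integrals being over $(0,\infty)^q$. We have $v_p\in I_{s_p}$ for all $p$ precisely when exactly $k_p$ of the times $t_s$ lie in $(v_{p-1},v_p)$ for each $p$, up to a null set of $t$. Therefore, for $c>0$,
\begin{align}
\int e^{-ct_{m+1}}E\prod_{p=1}^q\xi_{i_p}(I_{s_p})\,dt=\frac{\mathcal{M}_c(k)}{c\,k!},\label{conv}
\end{align}
and likewise with $|I_{s_p}|$ and $\mathcal{M}^0_c$.

Fatou's lemma applied to (\ref{top}) now gives $\mathcal{M}_{\gamma+2}(k)\leq\mathcal{M}^0_{\gamma+2}(k)$ for every positive $k$. Expanding $e^{\|y\|}$ in its power series, we deduce
\begin{align*}
\mathcal{M}_{\gamma+1}(k)=\sum_{k'\geq0}\frac{\mathcal{M}_{\gamma+2}(k+k')}{k'!}\leq\mathcal{M}^0_{\gamma+1}(k)<\infty.
\end{align*}
In view of (\ref{omega}) and (\ref{conv}), this justifies dominated convergence in (\ref{top}). Hence $\mathcal{M}_{\gamma+2}(k)=\mathcal{M}^0_{\gamma+2}(k)$ for every positive $k$. The finite measure $y_1\cdots y_qe^{-(\gamma+2)\|y\|}dy$ has an exponential moment, so it is determined by its moments. Thus $\nu$ is Lebesgue measure, which proves (\ref{mom}).

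{\em Step 5: No simultaneous points.} By Step 3 and conditional independence, $\xi_{r+1}+\xi_{r+2}$ is simple. By Step 4 and Proposition \ref{P1} iii), these two clocks are independent Poisson processes on $(0,\infty)$. Thus $E\psi_d(0,t]=e^{-t/d}$ and $E(\psi_d(0,t])^2=e^{-2t/d}$, so $\psi_d(0,t]=e^{-t/d}$ a.s.

Let $X=\sum_{i=1}^r\xi_i(0,\tau]$, let $d>r$, and put $a=1/d$. Apply (\ref{comb}) to one spine page which links to $1,\cdots,r$ and to $d-r$ leaves. This gives
\begin{align*}
E\big[e^{-2\tau+ar\tau}(1-a)^X\big]=\alpha=Ee^{-2\tau}.
\end{align*}
Since $E[X\,|\,\tau]=r\tau$ by (\ref{mom}), it follows that
\begin{align*}
&E\Big[e^{-2\tau+ar\tau}\,\frac{(1-a)^X-1+aX}{a^2}\Big]\\
&\qquad=E\Big[e^{-2\tau}\,\frac{1-e^{ar\tau}(1-ar\tau)}{a^2}\Big].
\end{align*}
Let $d\to\infty$. The integrand on the left is nonnegative, and that on the right is at most $e^{-\tau}r^2\tau^2/2$. Hence
\begin{align*}
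E\Big[e^{-2\tau}\binom X2\Big]\leq E\Big[e^{-2\tau}\frac{r^2\tau^2}2\Big].
\end{align*}
By (\ref{mom}) with $q=2$, the pairs of points at distinct times already account for the whole right side. So a.s. no two points coincide, that is, $\xi_1+\cdots+\xi_r$ is simple on $(0,\infty)$. Proposition \ref{P1} iii) and shift invariance complete the proof.
\hfill$\blacksquare$

{\em Proof of Theorem \ref{T2}:} Lemma \ref{L1}, applied to the iid law, gives iii)$\Rightarrow$i), and i)$\Rightarrow$ii) is trivial.

Assume ii). Fix $V$, put $r=|V|$, and fix a word in $V^\ell$. Let $p$ be its lower limiting frequency in $\theta^V$. The frequencies of the $r^\ell$ words sum to one, so it suffices to show $p\geq r^{-\ell}$.

Choose times $T_j\to\infty$ along which the frequency of the word tends to $p$. For each $n\geq\max V$, consider the initial segments of $\theta^{\{1,\cdots,n\}}$ up to the times $T_j$. Along a subsequence, all their word frequencies converge and define a stationary law $\mu_n$. By A2) this law satisfies A1), and Lemma \ref{L1} gives $b(\mu_n)\leq\varepsilon_n$. By Theorem \ref{T1}, $\{\mu_n\}$ is locally Poisson along a sequence with $\varepsilon_n\to0$.

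Fix $L>0$. Let $Z$ count the points $t\in(0,1]$ of $\sum_{i\in V}N_i$ such that $t$ and the next $\ell-1$ points lie in $[t,t+L]$ and their pages spell the word. Under $\mu_n$, $EZ$ is $n$ times the probability of an event involving finitely many selections. Different occurrences of this event give different occurrences of the word in $\theta^V$. The pages of $V$ make a fraction $r/n$ of all updates, so $EZ\leq rp$. Passing to the Poisson limit by Fatou's lemma, we obtain
\begin{align*}
rp\geq r\cdot r^{-\ell}\,\mathbb{P}\{Z_{rL}\geq\ell-1\},
\end{align*}
where $Z_{rL}$ is Poisson with mean $rL$. Now let $L\to\infty$.
\hfill$\blacksquare$

{\em Proof of Theorem \ref{T3}:} All implied constants depend only on $\alpha$. By (\ref{Ai}),
\begin{align}
B_i\triangleq A_i-I=\sum_{l\neq h:\ i\in\{l,h\}}a_{hl}(e_h-e_l)e_l^T.\label{B}
\end{align}
Thus $\sum_iB_i=2(A-I)$, and $P\triangleq\sum_i|B_i|$ has column sums at most $4$.

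Run (\ref{drpa}) from the infinite past, and put $y_j=E[x_0\,|\,\theta(0)=j]$. The Markov property gives
\begin{align*}
y_j-u=\lambda\sum_iQ_{ij}(y_i-u+B_iy_i).
\end{align*}
Iterate this and use $G\triangleq\sum_{k\geq1}\lambda^kQ^k=R+S/\gamma$ to get $y_j=u+\sum_iG_{ij}B_iy_i$. The rows and columns of $R$ sum to zero, and $x^\mu=\frac1n\sum_jy_j$. Hence
\begin{align}
x^\mu=u+\frac1\gamma\sum_iB_iy_i,\qquad y_j-x^\mu=\sum_iR_{ij}B_iy_i.\label{y}
\end{align}
Equation (\ref{pr}) reads $x^*=u+\frac1\gamma\sum_iB_ix^*$. Subtracting, we find
\begin{align}
\big((\gamma+2)I-2A\big)(x^\mu-x^*)=g\triangleq\sum_{i,j}R_{ij}B_jB_iy_i,\label{g}
\end{align}
so that $\|g\|/(\gamma+4)\leq\|x^\mu-x^*\|\leq\|g\|/\gamma$.

i) Let $\rho\leq1/8$ and $f=\sum_i|B_i|y_i$. By (\ref{y}), $|y_j-x^\mu|\leq\rho f$ for all $j$. Therefore $f\leq P(x^\mu+\rho f)$, which gives $\|f\|\leq8$. Then $\|g\|\leq\rho\|Pf\|\leq32\rho$, and $\overline{b}(\mu)\leq32\rho/\gamma$. For $\rho>1/8$ use $\overline{b}(\mu)\leq2$.

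ii) Again let $\rho\leq1/8$. All the vectors $|y_i-x^*|$ are bounded by the single vector $\rho f+|x^\mu-x^*|$, whose norm is $O(\rho)$. Replacing $y_i$ by $x^*$ in (\ref{g}) thus changes $g$ by $O(\rho^2)$. Write $\approx$ for equality up to $O(b(\mu)+\rho^2+\rho/n)$.

Let $U$ be a set of pages which receives no link from outside. Summing the coordinates of $g$ over $U$ and using (\ref{B}), we obtain
\begin{align}
\sum_{l\in U,\,h\notin U}a_{hl}\big(\delta_l(l)+\delta_h(l)\big)\approx0,\label{cut}
\end{align}
where $\delta_k(l)$ is coordinate $l$ of $\sum_iR_{ik}B_ix^*$, namely
\begin{align*}
\delta_k(l)=\sum_{h\neq l}(R_{hk}+R_{lk})(a_{lh}x_h^*-a_{hl}x_l^*).
\end{align*}

Fix $i\neq j$. In a first web, $j$ and a third page link to each other, $i$ links to $j$, and the pages in the remaining set $U_0$ link to $i$. Then $x_l^*=\alpha/n$ on $U_0$, and $x_i^*=\alpha(1-\alpha)+O(1/n)$. For $U=U_0$, (\ref{cut}) gives
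\begin{align*}
0\approx\frac1n\sum_{l\in U_0}(R_{il}+R_{ll}+R_{ii}+R_{li})\approx\frac1n\mathrm{tr}\,R+R_{ii}.
\end{align*}
Averaging over $i$ shows $\frac1n\mathrm{tr}\,R\approx0$, so $R_{ii}\approx0$ for every $i$. Next, $\delta_k(i)\approx\alpha(\alpha R_{ik}-(1-\alpha)R_{jk})$. Thus (\ref{cut}) for $U=U_0\cup\{i\}$ gives
\begin{align}
\alpha R_{ij}-(1-\alpha)R_{ji}\approx0.\label{rel1}
\end{align}

In a second web, $i$ and $j$ link to each other, and every other page $l$ links to both. Here $\delta_k(l)=-\frac\alpha n(R_{lk}+\frac12R_{ik}+\frac12R_{jk})$. Taking these other pages as $U$ gives
\begin{align}
R_{ij}+R_{ji}\approx0.\label{rel2}
\end{align}
Adding $1-\alpha$ times (\ref{rel2}) to (\ref{rel1}) yields $R_{ij}\approx0$. We have shown that $\rho=O(b(\mu)+\rho^2+\rho/n)$. Hence there is $\rho_0>0$ such that $b(\mu)\geq c\rho$ whenever $\rho\leq\rho_0$ and $n$ is large.

It remains to bound $b(\mu)$ away from zero when $\rho>\rho_0$ and $n$ is large. Otherwise there are chains with $n\to\infty$, $\rho>\rho_0$, and $b(\mu_n)\to0$. By Theorem \ref{T1} they are locally Poisson. Let $T_{ij}$ be the number of steps from the first selection of $i$ after time $0$ to the next selection of $j$, where $j=i$ is allowed. Then $T_{ij}/n$ converges in distribution to an exponential variable of rate one, for any choice of $i,j$. Hence $F_{ij}\triangleq E\lambda^{T_{ij}}\to1/(1+\gamma)$ uniformly. By the strong Markov property, $G_{ij}=F_{ij}/(1-F_{jj})\to1/\gamma$ uniformly. This means $\rho\to0$, a contradiction. The last assertion of ii) follows from (\ref{res}).

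iii) If $Q=S/n$, then $\overline{b}(\mu)=0$ by i). Conversely, let $\overline{b}(\mu)=0$, so that $g=0$ for every weighted web. For distinct $l,i,j$, take $a_{il}=ps$ and $a_{ji}=s$, where $p\in\{0,1\}$, and let all other off-diagonal entries vanish. As $s\to0$, every $y_k$ equals $u+O(s)$, and coordinate $j$ of $g$ is
\begin{align*}
\frac{s^2}n\big(p\,D(l,i,j)-D(j,i,j)\big)+O(s^3),
\end{align*}
where $D(l,i,j)=R_{li}+R_{lj}+R_{ii}+R_{ij}$. So $D(l,i,j)=0$ whenever $l,j\neq i$. Summing over $l\neq i$ gives $(n-2)(R_{ii}+R_{ij})=0$. Summing $R_{ii}+R_{ij}=0$ over $j\neq i$ gives $(n-2)R_{ii}=0$. Thus $R=0$, and $Q=S/n$ by (\ref{res}).
\hfill$\blacksquare$

\section{Extension to Selection with Longer Memory}

The preceding results may suggest that, for each $n$, only iid selection is exactly consistent. In this section we show that this is false. The reason is that the matrices (\ref{Ai}) satisfy a polynomial identity whose degree does not depend on $n$. We derive it from the Amitsur--Levitzki theorem.

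\begin{proposition}\label{P2}
(\cite{AL}) Any real $d\times d$ matrices $Z_1,\cdots,Z_{2d}$ satisfy $\sum_\pi\mathrm{sgn}(\pi)Z_{\pi(1)}\cdots Z_{\pi(2d)}=0$, where $\pi$ runs over all permutations.
\end{proposition}

\begin{theorem}\label{T4}
For every $n>2$ there is an ergodic Markov chain of order 45 on the pages which satisfies A1), is not iid, and under which $\overline{x}_k\to x^*$ a.s. for every weighted web on $n$ pages and every $\alpha\in(0,1)$.
\end{theorem}

{\em Proof:} Let $Y_1,Y_2$ be noncommuting variables, and let $X_1,\cdots,X_8$ be their eight monomials of degree three. Put $\Gamma=Y_1Y_2-Y_2Y_1$, $\Delta=Y_1-Y_2$, and
\begin{align*}
F=\Delta\Big(\sum_\pi\mathrm{sgn}(\pi)\,\Gamma X_{\pi(1)}\Gamma X_{\pi(2)}\cdots\Gamma X_{\pi(8)}\Gamma\Big)\Delta.
\end{align*}
Write $F=\sum_{v\in\{1,2\}^{44}}f(v)Y_{v_{44}}\cdots Y_{v_1}$. No monomial arises twice, so $f$ takes values in $\{0,\pm1\}$ and is not identically zero. Because of the factors $\Delta$, the sum of $f(v)$ over $v_1$ alone, or over $v_{44}$ alone, is zero.

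For $h,l\notin\{1,2\}$, (\ref{Ai}) shows that the $(h,l)$ entries of $A_1A_2$ and $A_2A_1$ both equal $1[h=l](1-a_{1l})(1-a_{2l})$. Hence $A_1A_2-A_2A_1$ is supported on two rows and two columns. It can therefore be written as $\Gamma_1\Gamma_2$, with factors of sizes $n\times4$ and $4\times n$. Applying Proposition \ref{P2} to the eight $4\times4$ matrices $\Gamma_2X_p(A_1,A_2)\Gamma_1$ gives
\begin{align}
F(A_1,A_2)=0\quad\mbox{for every weighted web}.\label{id}
\end{align}

Start from a two-sided iid uniform sequence. Call a maximal block of letters from $\{1,2\}$ a {\em run}. Independently replace the content of each run of length exactly 44 by a word $v$ drawn with probability $2^{-44}(1+f(v)/2)$. The resulting sequence $\theta$ is stationary and ergodic, being a shift-equivariant function of an iid sequence. It satisfies A1), and it is not iid since $f\neq0$.

The sequence starts afresh after each letter outside $\{1,2\}$, and its next letter is uniform once the current run is longer than 44. So the law of the next letter depends only on the last 45 letters.

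Condition on the positions and values of the letters outside $\{1,2\}$. The runs are then independent, and the expectation of $A_{\theta(m)}\cdots A_{\theta(1)}$ factors over the runs and the remaining letters. A modified run contained in $\{1,\cdots,m\}$ contributes the same factor as a uniform run, by (\ref{id}). A modified run which is only partly contained loses its first or last letter, so its remaining part is uniform. Thus $E[A_{\theta(m)}\cdots A_{\theta(1)}]$ has its iid value for every $m$. By (\ref{xmu}), $x^\mu=x^*$, and Lemma \ref{L1} finishes the proof.
\hfill$\blacksquare$

\section{Concluding Remarks}

For single-page updates with equal selection frequencies, we have characterized the rules under which DRPA is asymptotically correct on all large webs, and the clocks under which it is exactly correct on a growing web. The deciding property is the Poisson behavior of every small group of pages on the time scale of a sweep. For Markov selection on large webs, the order of the worst bias has also been found.

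Several questions remain. The proof of necessity uses compactness, so it gives no rate in Theorem \ref{T1} and no explicit values of $c$ and $n_0$ in Theorem \ref{T3}. The smallest order for which Theorem \ref{T4} holds lies between 2 and 45, and we do not know it. Finally, the protocol of \cite{IT} in which several pages update simultaneously is not covered here.

\end{document}
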